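\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Output regulation for wave equations with one delayed collocated measurement: finite time on networks and the sharp worst-case decay exponent in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the tracking error can decay when a known, possibly unstable, wave equation has one scalar actuator and one collocated scalar sensor with a known delay $\tau>0$. The disturbances and the reference are sums of harmonics whose number, frequencies and amplitudes are unknown.
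For exact measurements we construct an error-based regulator that makes the error vanish in finite time on every finite network of strings. On every bounded Lipschitz domain of dimension $d\ge2$ it makes the error $O(t^{-\beta(d+1)/(2d-2)})$, where $\beta$ is the sum of the smoothness orders of the data and of the sensor. No geometric control, observability or spectral gap condition is needed.
This exponent is sharp over the class of domains. On almost every rectangular box with a radial sensor at a corner, no causal regulator has a larger one, whatever actuators it uses and however small $\tau$ is. With this sensor, exponential regulation is impossible on every box.
For measurement noise of size $t^{-\alpha}$, $\alpha\ge\beta+1$, and under a local Weyl bound, the sharp exponent in the same sense is $\beta/(d-1)$.
The energy of the plant stays bounded under minimum-phase and nonresonance conditions, provided for $d\ge2$ that $\beta$ is large enough.
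\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Background}
A controller that receives its measurement late has to act on a forecast. For a single vibrating string the forecast can be made with exponentially small error: an observer recovers the delayed state, and a copy of the plant carries it forward to the present \cite{GXH}. Wang, Han, Huang and Zhao \cite{WHHZ} brought this scheme to output regulation. For a string destabilized by a negative spring and driven by a sinusoid of unknown frequency, they obtained exponential convergence of the tracking error from one delayed displacement signal. They named three directions for further work: exosystems of higher dimension, networks, and multidimensional domains.

The last two directions meet a basic obstacle. One scalar signal no longer determines the state in a stable way. On networks, observability from one node depends on arithmetic properties of the lengths \cite{DZ}. In higher dimensions, finitely many boundary channels do not give exact controllability \cite{Tr}.

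Regulators for multidimensional waves, such as that of \cite{HKP}, therefore use measurements distributed over the boundary. Recently Zhao, Zhou and Guo \cite{ZZG} regulated the displacement on the whole controlled boundary, with closed-loop decay $O(t^{-1/2})$ for smooth states. They assume the geometric control condition, known frequencies and no delay. For passive plants strong stability is enough for regulation \cite{Pa,LZW}. Decay rates then come from resolvent estimates, and for a damping of rank one these depend on the gaps between eigenvalues \cite{CPSST}. Exosystems of unknown dimension have been treated for finite-dimensional plants; see \cite{LW} and the references there.

Output regulation, however, asks only one scalar signal to decay. Parts of the state that the sensor barely sees need not be reconstructed. So the loss of observability does not decide whether the exponential convergence in \cite{WHHZ} survives on networks or in higher dimensions. Nor does it say what should replace it. This paper answers these questions for a collocated actuator and sensor.

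\subsection{Contributions and novelties}
The plant and the delay $\tau>0$ are known throughout. The exosystem is harmonic and otherwise unknown. The number $\beta$ is the Sobolev order of the data plus the smoothness order of the sensor.

1) On every finite network of strings, one exact delayed measurement suffices to make the tracking error vanish in finite time. The topology, the lengths and the springs at the vertices are arbitrary.

2) On every bounded Lipschitz domain of dimension $d\ge2$, one exact delayed measurement gives
\[
|e(t)|\le C\,t^{-\gamma\beta},\qquad \gamma=\frac1{d-1}+\frac12 .
\]
The only spectral information used in this estimate is Weyl's upper bound. Eigenvalues may be multiple or arbitrarily close, and modes may be invisible to the sensor.

3) For a radial sensor at a corner of almost every rectangular box, no causal regulator has a larger exponent. This covers nonlinear and time-varying regulators with arbitrary actuators, and it holds without disturbances. On every box with this sensor, no regulator does better than some power of $t$. Hence the exponential rate of \cite{WHHZ} has no general extension to $d\ge2$. The delay is responsible, since for $\tau=0$ exponential convergence is possible (Remark~\ref{re:zero}).

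4) Measurement noise of size $t^{-\alpha}$ lowers the sharp exponent from $\gamma\beta$ to $\beta/(d-1)$, for every $\alpha\ge\beta+1$. Here the upper bound also needs a local Weyl bound.

The plant energy stays bounded under minimum-phase and nonresonance conditions, with $\beta$ large enough when $d\ge2$.

The two terms of $\gamma$ have different origins. A record of length $t$ resolves the spectrum up to the frequency $\Lambda\approx t^{1/(d-1)}$, where the mean spacing is $1/t$. This is the familiar Heisenberg scale. Below $\Lambda$, a prediction filter may be exponentially large between the eigenfrequencies. We show that this freedom extends prediction to the much higher frequency $\Lambda\sqrt t$, and essentially no further. Noise removes this freedom.

Several tools are classical. Prediction from a finite past is Krein's problem \cite{DM}, and rates for deterministic sequences are studied in \cite{Ro,BKS}. We use Wiener's construction of a predictor from an outer function \cite{DM} and the Dolph--Chebyshev function of \cite{vdM}. The observer is a set-membership estimator \cite{MV}. Averaging eigenvalue statistics over flat geometries follows Sarnak \cite{Sa}. The network case rests on a classical uniqueness property of nonharmonic Fourier series; compare \cite{DZ}. The main new steps are the filter of Lemma~\ref{le:filter} and the matching obstruction in Lemma~\ref{le:nofilter}.

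\subsection{Organization}
Section 2 formulates the problem, builds the regulator and states the three theorems. Section 3 proves them. Section 4 gives examples and Section 5 concludes. Three auxiliary lemmas are proved in the appendices.

\section{Main results}

\subsection{Problem statement}
Let $A$ be a self-adjoint operator on a real Hilbert space $H$, with an orthonormal basis of eigenvectors $\phi_n$ and eigenvalues $\mu_n\to+\infty$. Negative eigenvalues are allowed. Put
\[
\lambda_n=\sqrt{\max\{\mu_n,0\}},\qquad \Sigma=\{\pm\lambda_n\}.
\]
Let $H_r$ be the space with norm $\|x\|_r^2=\sum_n(1+\lambda_n)^{2r}\langle x,\phi_n\rangle^2$, so that $H_1$ is the form domain of $A$. Fix $b\in H_{-1}\setminus\{0\}$ and write $b_n=\langle b,\phi_n\rangle$. The plant is
\begin{equation}\label{plant}
\left\{
\begin{array}{l}
\ddot w(t)+Aw(t)=b\,u(t)+Pv(t),\\
w(0)=w_0,\quad \dot w(0)=w_1,\\
y_p(t)=\langle b,w(t-\tau)\rangle,\quad t\ge\tau ,
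\end{array}
\right.
\end{equation}
with a scalar control $u$. A solution has \emph{finite energy} if it belongs to $C([0,\infty);H_1)\cap C^1([0,\infty);H)$. The exosystem and the tracking error are
\begin{equation}\label{exo}
\dot v=Sv,\quad v(0)=v_0,\qquad \yr=P_0v,\qquad e=y_p-\yr ,
\end{equation}
where $S$ is a real skew-symmetric matrix of any size.

\begin{assumption}\label{as:main}
There are an integer $d\ge1$ and numbers $\kappa>-1$, $C_0>0$ such that, for all $\Lambda\ge1$,
\[
\#(\Sigma\cap[-\Lambda,\Lambda])\le C_0\Lambda^d,\qquad
\sum_{\lambda_n>\Lambda}\lambda_n^{-2}b_n^2\le C_0\Lambda^{-2-2\kappa}.
\]
\end{assumption}

We have two models in mind.

\smallskip
\noindent\textbf{(N) Networks.} Take a finite metric graph of total length $\mathcal L$ with vertices $x_j$. Let $A$ be defined by the form $\int|w'|^2-\sum_jq_jw(x_j)^2$, $q_j\in\R$, on continuous functions that are $H^1$ on each edge. Some vertices may be clamped. Let $b$ be evaluation at an unclamped vertex. Then $d=1$, $\kappa=-1/2$, and $\#\{n:\lambda_n\le\Lambda\}\le\mathcal L\Lambda/\pi+C$ \cite{BK}.

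\smallskip
\noindent\textbf{(D) Domains.} Take a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$. Let $A$ be defined by the form
\[
\int_\Omega|\nabla w|^2-\int_{\partial\Omega}q_1w^2-q\langle b,w\rangle^2,\qquad q_1\in L^\infty(\partial\Omega),\ q\in\R,
\]
on $H^1(\Omega)$, possibly with a Dirichlet condition on part of the boundary. The first bound in Assumption~\ref{as:main} is Weyl's. A boundary profile $b\in L^2(\partial\Omega)$ has $\kappa=-1/2$, by the inequality $\|w\|^2_{L^2(\partial\Omega)}\le C\|w\|_0\|w\|_1$. The indicator of an interior ball has $\kappa=1/2$, as one sees by mollifying it at scale $1/\Lambda$.

\smallskip
Fix $s\ge1$ and put
\[
\beta=s+\kappa>0,\qquad\text{and for } d\ge2,\qquad \theta=\frac1{d-1},\quad \gamma=\theta+\frac12 .
\]
A \emph{scenario} is a list $\sigma=(w_0,w_1,S,v_0,P,P_0)$ with $(w_0,w_1)\in H_s\times H_{s-1}$ and $P:\R^{\dim v}\to H_{s-2}$. Its \emph{size} $|\sigma|$ is the least positive integer that bounds $\dim v$ and the norms of the six entries. The case $s=1$ allows all finite-energy initial states, and disturbance forces in the interior, on the boundary and in the control channel.

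The regulator knows $A,b,\tau,s$, but nothing about $\sigma$. It measures $e(t)+\nu(t)$ for $t\ge\tau$, where $|\nu(t)|\le\delta(t)$. The bound $\delta$ is known, and is either $0$ or $(1+t)^{-\alpha}$.

\subsection{Feedforward regulator design}
Let $w_u$ be the solution of \eqref{plant} with zero initial state and $v=0$, and put $y_u=\langle b,w_u\rangle$. Let $W^\sigma$ be the solution for the scenario $\sigma$ with $u=0$. By linearity,
\begin{equation}\label{split}
e(t+\tau)=y_u(t)+f^\sigma(t),\qquad f^\sigma(t):=\langle b,W^\sigma(t)\rangle-\yr^\sigma(t+\tau).
\end{equation}
The term $y_u$ can be assigned.

\begin{lemma}\label{le:ff}
Let $\zeta\in C([0,\infty);H_1)\cap C^1([0,\infty);H)$ vanish near $t=0$. Suppose that $\ddot\zeta+A\zeta$ is the sum of a continuous $H$-valued function and a smooth $H_{-1}$-valued function. Then there is a scalar distribution $u$, depending causally on $\zeta$, such that $w_u$ has finite energy and $y_u=\langle b,\zeta\rangle$. If $\zeta$ is smooth with values in $H_1$, then $u$ is smooth. In model (N), $u\in L^2_{\rm loc}$.
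\end{lemma}

The construction uses the plant clamped at the sensor. Let $\mathcal V=\{z\in H_1:\langle b,z\rangle=0\}$ and let $\mathcal H$ be its closure in $H$. Let $A_0$ be the self-adjoint operator in $\mathcal H$ given by the restriction of the form of $A$ to $\mathcal V$. The following minimum-phase and nonresonance conditions are needed only to bound the energy.

\begin{assumption}\label{as:zero}
The operator $A_0$ is strictly positive, and $\omega^2$ is not an eigenvalue of $A_0$ whenever $i\omega$ is an eigenvalue of $S$.
\end{assumption}

For example, take model (D) with $q_1=0$, no Dirichlet part and $\langle b,1\rangle\ne0$. Every $q>0$ places a negative spring at the sensor and makes the plant unstable, while $A_0>0$ by Poincar\'e's inequality.

\subsection{Error-based observer and predictor design}
By \eqref{split}, at time $t$ the regulator knows $f^\sigma$ on $[0,t-\tau]$, up to the noise. At each integer time $k>\tau$, the observer selects by a fixed rule a scenario $\sigma_k$ of least size such that
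\begin{equation}\label{obs}
|(e+\nu)(t+\tau)-y_u(t)-f^{\sigma_k}(t)|\le\delta(t+\tau),\qquad 0\le t\le k-\tau .
\end{equation}
The true scenario satisfies \eqref{obs}. Hence $\sigma_k$ exists and $|\sigma_k|\le|\sigma|$. The predictor is $f^{\sigma_k}$ on $[k,k+2]$. We do not claim that $\sigma_k$ converges to $\sigma$. The accuracy of the prediction follows from the next two lemmas.

\begin{lemma}\label{le:signal}
Let Assumption~\ref{as:main} hold and let $|\sigma|\le m$. Then $W^\sigma$ has finite energy and
\begin{equation}\label{signal}
f^\sigma(t)=f_0(t)+\sum_{\lambda\in\Sigma,\ |\lambda|>1}a_\lambda\ee^{-i\lambda t},\qquad
\sum_{|\lambda|>\Lambda}|a_\lambda|\le C_m\Lambda^{-\beta}\quad(\Lambda\ge1).
\end{equation}
Here $f_0$ solves a homogeneous constant-coefficient differential equation of order at most $C_m$, with characteristic roots of modulus at most $C_m$. Moreover, let $\mathsf E_\Lambda$ be the projection onto the modes with $\lambda_n\le\Lambda$. For $\Lambda\ge2m$, $t\ge0$ and integers $0\le j<\beta$,
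\begin{equation}\label{tail}
\bigl|\partial_t^j\langle b,(I-\mathsf E_\Lambda)W^\sigma(t)\rangle\bigr|\le C_m\Lambda^{j-\beta}.
\end{equation}
\end{lemma}

We write $\widehat K(z)=\int\ee^{izt}K(t)\,dt$. For noisy measurements we shall use the local Weyl bound
\begin{equation}\label{localweyl}
\#(\Sigma\cap[\Lambda,\Lambda+1])\le C\Lambda^{d-1},\qquad\Lambda\ge1 .
\end{equation}
It holds for the Dirichlet and Neumann Laplacians on boxes and on smooth bounded domains \cite{Iv}.

\begin{lemma}\label{le:filter}
Let Assumption~\ref{as:main} hold with $d\ge2$, and fix $h>0$ and $p\in\mathbb N$. For all large $T$ there is a distribution $K$ supported in $[h,3T+2h]$ such that $\Phi=1-\widehat K$ satisfies
\begin{equation}\label{filter}
|\Phi|\le C\ \text{ on }\Sigma,\qquad |\Phi|\le CR^{-p}\ \text{ on }\Sigma\cap[-R,R],
\end{equation}
in each of the following two cases:
\begin{enumerate}
\item[(a)] $R=c\,T^{\gamma}$;
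\item[(b)] $R=T^{\theta-\epsilon}$ with $0<\epsilon<\theta$, provided that \eqref{localweyl} holds. In this case $|\Phi|\le C$ on all of $\R$.
\end{enumerate}
The constants $c,C>0$ do not depend on $T$.
\end{lemma}

\subsection{Error-based feedback controller}
Fix an eigenvector $\varphi$ of $A$ with $\langle b,\varphi\rangle=1$. Fix a nonnegative $\chi\in C_c^\infty(0,2)$ with $\sum_{k\in\mathbb Z}\chi(t-k)=1$. Put $\mathsf P_k=I$ in model (N), and $\mathsf P_k=\mathsf E_{k^2}$ when $d\ge2$. The control is the one that Lemma~\ref{le:ff} associates with
\begin{equation}\label{ctrl}
\zeta(t)=-\sum_{k>\tau}\chi(t-k)\bigl[\mathsf P_kW^{\sigma_k}(t)-\yr^{\sigma_k}(t+\tau)\,\varphi\bigr].
\end{equation}

\begin{theorem}\label{th:upper}
Consider model (N), or a plant satisfying Assumption~\ref{as:main} with $d\ge2$. Let $\delta=0$. For every scenario, the closed loop \eqref{plant}, \eqref{exo}, \eqref{obs}, \eqref{ctrl} has a unique finite-energy solution, with the following properties.
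\begin{enumerate}
\item[(a)] In model (N), $u\in L^2_{\rm loc}$ and $e(t)=0$ for $t\ge2\mathcal L+2\tau+2$.
\item[(b)] If $d\ge2$, then $u$ is smooth, and for all scenarios of size at most $m$,
\[
|e(t)|\le C_m(1+t)^{-\gamma\beta},\qquad t\ge\tau .
\]
\item[(c)] Suppose also that Assumption~\ref{as:zero} holds and, if $d\ge2$, that $\gamma(\beta-2)>1$. Then $\sup_{t\ge0}(\|w(t)\|_1+\|\dot w(t)\|_0)<\infty$.
\end{enumerate}
\end{theorem}

For the converse, a \emph{causal regulator} is any rule that determines the control on $[0,t]$ from the measurement on $[\tau,t]$. It need not be linear, continuous or time-invariant. It may replace $b\,u(t)$ in \eqref{plant} by any other forcing for which the output is defined. We test such regulators on the following instance of model (D).

\smallskip
\noindent\textbf{(B) Boxes.} Let $A$ be minus the Neumann Laplacian on $\Omega=\prod_{i=1}^d(0,\ell_i)$, $d\ge2$. Let $b(x)=(r_0^2-|x|^2)^{\kappa-1/2}$ for $|x|<r_0$ and $b(x)=0$ otherwise, where $\kappa>0$ and $0<r_0<\min_i\ell_i$. Assumption~\ref{as:main} holds with this $\kappa$; see \eqref{bessel}. For $\kappa=1/2$ the sensor integrates the displacement over a patch at a corner.

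\begin{theorem}\label{th:lower}
Let $\tau>0$, $v=0$ and $\delta=0$, and fix any causal regulator.
\begin{enumerate}
\item[(a)] In model (B), the following holds for all $(\ell_1,\dots,\ell_d)$ outside a null set that depends only on $d$. For every $\epsilon>0$ and every sufficiently large $t$, some initial state in the unit ball of $H_s\times H_{s-1}$ gives
\[
|e(t)|\ge t^{-\gamma\beta-\epsilon}.
\]
Moreover, there is one initial state in that ball such that
\[
\limsup_{t\to\infty}t^{\gamma\beta+\epsilon}|e(t)|=\infty\qquad\text{for every }\epsilon>0 .
\]
\item[(b)] For a general plant \eqref{plant}, suppose that there are $a,\iota>0$ such that every large $x$ lies within $x^{-\iota}$ of some $\lambda_n$ with $|b_n|\ge\lambda_n^{-a}$. Then both conclusions of (a) hold with $\gamma\beta$ replaced by some finite number. This applies to every box in model (B).
\end{enumerate}
\end{theorem}

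\begin{theorem}\label{th:noise}
Let $d\ge2$ and $\delta(t)=(1+t)^{-\alpha}$ with $\alpha>0$.
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{as:main} and \eqref{localweyl} hold and that $\alpha\ge\beta+1$. Then the regulator \eqref{obs}, \eqref{ctrl} gives
\[
|e(t)|\le C_{m,\epsilon}(1+t)^{-\theta\beta+\epsilon},\qquad t\ge\tau,
\]
for all $\epsilon>0$, $|\sigma|\le m$ and $|\nu|\le\delta$. If also Assumption~\ref{as:zero} holds and $\beta>d+1$, the energy is bounded.
\item[(b)] Consider model (B) outside the null set of Theorem~\ref{th:lower}, with $v=0$ and any causal regulator. For every $\epsilon>0$ and every sufficiently large $t$, some initial state in the unit ball of $H_s\times H_{s-1}$ and some noise $|\nu|\le\delta$ give $|e(t)|\ge t^{-\theta\beta-\epsilon}$.
\end{enumerate}
\end{theorem}

\section{Proof of main results}

For $z=x+iy$ with $y>0$, let $\Po_z[\psi]=\frac1\pi\int\frac{y\,\psi(\xi)}{|z-\xi|^2}\,d\xi$ be the Poisson integral. We use two classical facts \cite[Chapters 6 and 7]{Bo}.

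\smallskip
\noindent\textbf{(F1)} If $U$ is entire of exponential type at most $T$ and bounded on $\R$, then $\log|U(x\pm iy)|\le Ty+\Po_{x+iy}[\log|U|]$. In a half-plane where $U$ is bounded, the term $Ty$ may be dropped.

\smallskip
\noindent\textbf{(F2)} (Akhiezer's factorization.) Let $\Xi\not\equiv0$ be entire of exponential type at most $T$, and bounded and nonnegative on $\R$. Then there is a distribution $K_0$ supported in $[0,T]$ such that $F=\widehat K_0$ satisfies $|F|^2=\Xi$ on $\R$ and $2\log|F(z)|=\Po_z[\log\Xi]$ for $y>0$.

\subsection{Proof of Lemma \ref{le:filter}}

\noindent\textbf{Step 1. From a modulus to a predictor.}
Let $\Xi$ be as in (F2), of type at most $3T$, and suppose that $1/F$ is bounded on $\{y\ge1\}$. Then $1/F=\widehat G$ there, for a distribution $G$ supported in $[0,\infty)$, and $K_0*G$ is the Dirac mass at $0$. Fix $\chi_0\in C_c^\infty(-h,2h)$ equal to $1$ near $[0,h]$, and put
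\[
Q=\widehat{\chi_0G},\qquad \Phi=FQ,\qquad K=K_0*((1-\chi_0)G).
\]
The distribution $K$ is supported in $[h,\infty)$. It also equals the Dirac mass minus $K_0*(\chi_0G)$. Hence it is supported in $[h,3T+2h]$, and $\Phi=1-\widehat K$. For real $\omega$, and for $y\ge0$ in the second formula,
\begin{equation}\label{Q}
Q(\omega)=\frac1{2\pi}\int_{\operatorname{Im}z=1}\frac{\widehat\chi_0(\omega-z)}{F(z)}\,dz,\qquad
|\widehat\chi_0(\omega-z)|\le\frac{C\ee^{2hy}}{(1+|\omega-z|)^{p+2}} .
\end{equation}

\noindent\textbf{Step 2. Case (a).}
Let $\Lambda=c_0T^\theta$, where the small constant $c_0$ is fixed below. Put $\Sigma_\Lambda=\Sigma\cap[-\Lambda,\Lambda]$ and $N=\#\Sigma_\Lambda$. Then $N\le C_0c_0^{d-1}T\Lambda$. With $\sinc x=(\sin x)/x$, define
\[
\Xi(x)=\Bigl(1+\cosh^2\bigl(T\sqrt{\Lambda^2-x^2}\bigr)\Bigr)\prod_{\lambda\in\Sigma_\Lambda}\Bigl(1-\sinc^6\frac{x-\lambda}{\Lambda}\Bigr).
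\]
This function is entire, and bounded and nonnegative on $\R$. Its type is at most $2T+6N/\Lambda$, which is at most $3T$ if $c_0$ is small. It vanishes on $\Sigma_\Lambda$ and is at most $2$ for real $|x|\ge\Lambda$. Therefore
\begin{equation}\label{Fsigma}
|F|\le\sqrt2\quad\text{on }\Sigma .
\end{equation}
The function $\psi=-\log(1-\sinc^6)$ is nonnegative and integrable, and $\psi(x)\le C|x|^{-6}$ for $|x|\ge1$. So $\log\Xi$ has an integrable negative part, and $1/F$ is bounded on $\{y\ge1\}$.

Let $|z|\ge4\Lambda$ and $y>0$. The logarithm of the first factor of $\Xi$ is nonnegative on $\R$, and it is at least $T\Lambda$ on $[-\Lambda/2,\Lambda/2]$. Its Poisson integral is therefore at least $T\Lambda^2y/(7|z|^2)$. For each other factor, split the Poisson integral at $|\xi|=|z|/2$. On the inner part the kernel is at most $Cy/|z|^2$. On the outer part $|\xi-\lambda|\ge|z|/4$. Thus
\[
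\Po_z\Bigl[\psi\Bigl(\frac{\cdot-\lambda}\Lambda\Bigr)\Bigr]\le C\frac{\Lambda y}{|z|^2}+C\frac{\Lambda^6}{|z|^6},
\]
with an absolute constant $C$. Summing over $\Sigma_\Lambda$ and fixing $c_0$ small, we get
\begin{equation}\label{Flower}
2\log|F(z)|\ge\frac{T\Lambda^2y}{8|z|^2}-CN\frac{\Lambda^6}{|z|^6},\qquad |z|\ge4\Lambda,\ y\ge0 .
\end{equation}

Define $R$ by $2R=\Lambda\sqrt{T/(32h)}$, so that $R=cT^\gamma$. Since $N=O(T^2)$, the last term of \eqref{Flower} is $O(1/T)$ for $|z|\ge2R$. For large $T$ we conclude that $|1/F|\le\ee$ on $\{|z|\ge2R,\ y\ge0\}$, and that $|1/F(z)|\le\ee^{1-2hy}$ on the upper semicircle $|z|=2R$.

Move the contour in \eqref{Q} to the curve $\Gamma$ formed by this semicircle and the two real rays $|x|\ge2R$. The integrand is analytic between the two contours and decays at infinity there. On $\Gamma$ the factor $\ee^{2hy}$ is cancelled, so
\[
|Q(\omega)|\le C\int_\Gamma(1+|\omega-z|)^{-p-2}\,|dz| .
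\]
This is at most $C$ for all real $\omega$, and at most $CR^{-p}$ for $|\omega|\le R$. Together with \eqref{Fsigma}, it gives \eqref{filter}.

\smallskip
\noindent\textbf{Step 3. Case (b).}
Let $\rho=T^{\epsilon/2-1}$ and let $E$ be the $\rho$-neighbourhood of $\Sigma\cap[-R,R]$. Take a nonnegative Schwartz function $\psi_1$ with integral $1$ that is entire of type at most $1$. Put
\[
\Xi=T^{-2p}+1-\mathbf 1_E*\bigl(T\psi_1(T\,\cdot)\bigr).
\]
Then $\Xi$ has type at most $T$, and $T^{-2p}\le\Xi\le2$ on $\R$. Since $T\rho=T^{\epsilon/2}$, we have $\Xi\le CT^{-2p}$ on $\Sigma\cap[-R,R]$, and $\Xi\ge1/2$ outside the $2\rho$-neighbourhood of that set. By \eqref{localweyl}, this neighbourhood meets every unit interval in measure at most $C\rho R^{d-1}\le CT^{-\epsilon/2}$. Hence
\[
\Po_z[\log\Xi]\ge-\log2-CT^{-\epsilon/2}\log T\ge-C,\qquad y\ge1 .
\]
Now \eqref{Q} gives $|Q|\le C$ on $\R$. So $|\Phi|\le C\sqrt\Xi$, and the claim follows because $R\le T$. \qed

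\subsection{Proof of Theorem \ref{th:upper}}
The function \eqref{ctrl} satisfies the hypotheses of Lemma~\ref{le:ff}. Indeed, differentiating the cutoffs produces multiples of $\mathsf P_kW^{\sigma_k}$ and $\mathsf P_k\dot W^{\sigma_k}$, which are continuous in $H$. All other terms of $\ddot\zeta+A\zeta$ are smooth in $H_{-1}$. For $d\ge2$, $\zeta$ itself is smooth.

The control on $[0,k+1]$ depends only on the $\sigma_j$ with $j\le k$. So the closed loop is defined step by step, and its solution is $w=W^\sigma+w_u$. Uniqueness for a given $u$ holds mode by mode.

Let $|\sigma|\le m$. Constants below may depend on $m$. Put $g_k=f^\sigma-f^{\sigma_k}$. By \eqref{split} and \eqref{ctrl}, for $t\ge\tau+2$,
\begin{equation}\label{err}
e(t+\tau)=\sum_k\chi(t-k)\bigl[g_k(t)+\langle b,(I-\mathsf P_k)W^{\sigma_k}(t)\rangle\bigr].
\end{equation}
The function $g_k$ vanishes on $[0,k-\tau]$. It has the form \eqref{signal}, with constants independent of $k$.

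\smallskip
\noindent\textbf{Step 1. Removal of the exosystem and of the unstable modes.}
Let $z_1,\dots,z_n$ be the characteristic roots of the part $f_0$ of $g_k$. For $h>0$ let $\mathsf Tg=g(\cdot-h)$, and put
\begin{equation}\label{diff}
\tilde g=\prod_{j=1}^n\bigl(I-\ee^{hz_j}\mathsf T\bigr)g_k=g_k+\sum_{j=1}^n\alpha_j\,g_k(\cdot-jh).
\end{equation}
The number $n$ and the coefficients $\alpha_j$ are bounded independently of $k$. The product annihilates $f_0$. Hence $\tilde g(t)=\sum_{\lambda}\tilde a_\lambda\ee^{-i\lambda t}$, where the $\tilde a_\lambda$ satisfy a bound of the form \eqref{signal}.

\smallskip
\noindent\textbf{Step 2. Networks.}
Let $k-\tau>2\mathcal L$. If $h$ is small, $\tilde g$ vanishes on an interval of length $2\ell>2\mathcal L$. Translate time so that this interval is $[-\ell,\ell]$. In each half-plane, the meromorphic function $Z(z)=\sum\tilde a_\lambda/(z-\lambda)$ is a constant multiple of a one-sided Fourier transform of $\tilde g$. So $|Z(x+iy)|\le C\ee^{-\ell|y|}/|y|$, and the mean of $\log|Z|$ over $|z|=r$ is at most $-2\ell r/\pi+C$ for $r\ge1$.

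On the other hand, $Z$ has at most $2\mathcal Lr/\pi+C$ poles in $|z|\le r$, all simple. If $Z\not\equiv0$, Jensen's formula bounds the same mean from below by $-2\mathcal Lr/\pi-C\log r$ for large $r$. This is impossible. Thus $\tilde g\equiv0$, and the recursion \eqref{diff} gives $g_k=0$ on $[0,\infty)$. For $t\ge2\mathcal L+\tau+2$, only such $k$ occur in \eqref{err}. This proves (a).

\smallskip
\noindent\textbf{Step 3. Dimension $d\ge2$.}
It suffices to consider large $k$. Take $h=\tau+5$, $T=k/8$ and an integer $p>\beta$. Let $K,\Phi,R$ be given by Lemma~\ref{le:filter}(a). Choose $\eta\in C_c^\infty(-1,1)$ with $\widehat\eta(x)=1+O(|x|^p)$, and put $\eta_R=R\,\eta(R\,\cdot)$. Since $\eta_R*K$ is a test function, termwise convolution gives
\[
\tilde g(t)-(\eta_R*K*\tilde g)(t)=\sum_\lambda\tilde a_\lambda\bigl[1-\widehat\eta(\lambda/R)+\widehat\eta(\lambda/R)\Phi(\lambda)\bigr]\ee^{-i\lambda t}.
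\]
By \eqref{filter}, the bracket is $O(\min\{1,|\lambda/R|^p\})$ for $\lambda\in\Sigma$, $|\lambda|>1$. Summing over dyadic ranges of $|\lambda|$, we obtain
\begin{equation}\label{pred}
|\tilde g(t)-(\eta_R*K*\tilde g)(t)|\le CR^{-\beta}.
\end{equation}
Let $t\in[k-1,k+3]$. Both $(\eta_R*K*\tilde g)(t)$ and $\tilde g(t)-g_k(t)$ involve only values of $g_k$ on $[k/2,k-\tau]$. They therefore vanish, and
\begin{equation}\label{gk}
|g_k|\le CR^{-\beta}\quad\text{on }[k-1,k+3].
\end{equation}
Here $R\asymp k^\gamma$ and $\gamma<2$. Now \eqref{err} and \eqref{tail} give (b).

\smallskip
\noindent\textbf{Step 4. Energy.}
First let $d\ge2$, so that $\beta>2$. By \eqref{gk}, the part $f_0$ of $g_k$ is bounded on $[k-1,k+3]$, uniformly in $k$. So is each of its derivatives, because norms on the solution space of the differential equation are equivalent, uniformly for roots in a compact set. Write
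\[
g_k^{(j)}=\eta_R^{(j)}*g_k+(g_k-\eta_R*g_k)^{(j)} .
\]
Use \eqref{gk} in the first term. In the second, use \eqref{signal} and the vanishing moments of $\eta$. This gives $|g_k^{(j)}|\le CR^{j-\beta}$ on $[k,k+2]$ for $j\le2$. Since $\gamma(\beta-2)>1$, it follows from \eqref{err} and \eqref{tail} that $e$ and $\ddot e$ are integrable at infinity. In model (N) they vanish for large $t$.

Put $y(t)=(e+\yr)(t+\tau)$ and $z=w-y\varphi$, and let $A\varphi=\mu\varphi$. Then $z$ takes values in $\mathcal V$. Testing \eqref{plant} with elements of $\mathcal V$ removes the control. For large $t$ it leaves
\[
\ddot z+A_0z=Pv-(\ddot y+\mu y)\varphi\quad\text{in }\mathcal V' .
\]
The terms with $v$ and $\yr$ form a finite sum of harmonics. By nonresonance they admit a particular solution that is a finite sum of $\mathcal V$-valued harmonics. The remaining forcing is integrable with values in $\mathcal H$. As $A_0>0$, the free clamped evolution conserves a norm equivalent to that of $\mathcal V\times\mathcal H$. Duhamel's formula proves (c). \qed

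\begin{remark}\label{re:zero}
Suppose that $d\ge2$ and $\tau=\delta=0$. Update the observer at the times $t_k=\log k$, and use a smooth partition of unity subordinate to the intervals $(t_k,t_{k+2})$. The function $g_k$ vanishes on $[0,t_k]$. By \eqref{signal} and the bound on $f_0$ in Step 4, it is uniformly H\"older continuous near $t_k$, with any exponent $\beta'<\min\{\beta,1\}$. Since $t_{k+2}-t_k\le2/k$, the analogue of \eqref{err} gives $|e(t)|\le C\ee^{-\beta't}$. So Theorem~\ref{th:lower} fails without delay.
\end{remark}

\subsection{Proof of Theorem \ref{th:lower}}
The first lemma says that a prediction error filter cannot be small too far out.

\begin{lemma}\label{le:nofilter}
Fix $\tau,C_1>0$, $0<\epsilon<1/4$ and $a\in\mathbb N$. Let $t$ be sufficiently large in terms of these numbers, let $\rho=t^{-1-\epsilon}$, and let $t^\epsilon\le R\le t^a$. Let $\Phi=1-\widehat K$, where $K$ is a finite measure on $[\tau,t]$. Then condition (i) cannot hold together with (ii), nor together with (iii).
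\begin{enumerate}
\item[(i)] Outside a set of measure at most $C_1t^{-\epsilon}R$, every $x\in[R/2,3R]$ lies within $\rho$ of a real point where $|\Phi|\le\ee^{-5}$.
\item[(ii)] Outside a set $B$ of measure at most $t^{-1/2-\epsilon}R$, every $x\in\R$ lies within $\rho$ of a real $\lambda$ with $|\Phi(\lambda)|\le(1+|\lambda|)^a$.
\item[(iii)] $|\Phi|\le t^a$ on $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L=\log t$. Assume (i) and one of (ii), (iii).

\smallskip
\noindent\textbf{Step 1. A majorant on the real line.}
We claim that there are disjoint intervals $I_j$ such that, with $\Theta=\sum_jt|I_j|\mathbf 1_{I_j}$,
\begin{equation}\label{major}
\log^+|\Phi(x)|\le L^2+C\log(2+|x|)+\Theta(x),\qquad\sum_j|I_j|\le8L^2t^{-1/2-\epsilon}R .
\end{equation}
Under (iii) no intervals are needed. Under (ii), put
\[
U(z)=c\,\Phi(z)\Bigl(\frac{\sin(z+i)}{z+i}\Bigr)^a ,
\]
with $c$ chosen so that $|U(x)|\le(1+|x|)^{-a}|\Phi(x)|\le C|U(x)|$ on $\R$. The function $U$ is entire of type at most $2t$. The function $\psi=\log^+|U|$ is continuous with compact support on $\R$. Let $M$ be its maximum. We may assume $M\ge L^2$.

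Call $x_0$ a \emph{peak} if $Y:=\psi(x_0)\ge L^2$ and $\psi(x)\le Y+t|x-x_0|$ for all real $x$. Put $r=Y/(tL^2)$, so that $tr\ge1$. We show that every peak satisfies
\begin{equation}\label{peak}
|B\cap[x_0-r,x_0+r]|\ge r .
\end{equation}
For the moment assume that $\log(2+M/(tr))\le CL$. Apply (F1) with the bound $\psi\le Y+\min\{t|\cdot-x_0|,M\}$. For $|z-x_0|\le6r$ it gives
\[
\log|U(z)|\le Y+Ctr\log\bigl(2+M/(tr)\bigr)\le Y+C_2trL .
\]
Let $N=\lceil2C_2trL\rceil+1$, and suppose that \eqref{peak} fails. Then $[x_0-r,x_0+r]\setminus B$ contains $N$ points at mutual distances at least $r/(2N)$. Note that $r/N\ge c/(tL)\ge8\rho$. By (ii) we can move these points to $N$ nodes in $[x_0-2r,x_0+2r]$, at mutual distances at least $r/(4N)$, where $|U|\le1$.

At $x_0$, the Lagrange interpolant of $U$ at these nodes has modulus at most
\[
\sum_{j=1}^N\frac{(8N)^{N-1}}{(j-1)!\,(N-j)!}\le50^N .
\]
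Hermite's remainder formula on the circle $|z-x_0|=6r$ bounds the interpolation error by $2^{-N}\exp(Y+C_2trL)\le\ee^Y/2$. Hence $\ee^Y\le2\cdot50^N$, that is, $Y\le CtrL=CY/L$. This is false for large $t$, which proves \eqref{peak} under the extra assumption.

A point where $\psi=M$ is a peak with $M/(tr)=L^2$, so \eqref{peak} applies to it. This gives $M\le tL^2|B|\le t^{a+1}$. The extra assumption therefore holds at every peak.

Now let $\psi(x)\ge L^2$, and let $x_0$ maximize $\psi-t|\cdot-x|$. Then $x_0$ is a peak and $Y\ge\psi(x)+t|x-x_0|$. The interval $J_x=(x-2Y/t,x+2Y/t)$ contains $[x_0-r,x_0+r]$. So
\[
\psi(x)\le t|J_x|,\qquad |J_x|\le4L^2|B\cap J_x| .
\]
Any finite family of intervals has a subfamily with the same union and overlap at most two. Thus the union of all $J_x$ has measure at most $8L^2|B|$. Its components $I_j$ satisfy \eqref{major}.

\smallskip
\noindent\textbf{Step 2. $\Phi$ is small on most of $[R/2,3R]$.}
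We have $\Theta\le tR$. So (F1) and \eqref{major} give $\log|\Phi(z)|\le CtR$ for $|z|\le20R$. Apply Jensen's formula to the entire function $\Phi(z)\overline{\Phi(\bar z)}-\ee^{-8}$, centred at a point supplied by (i). It shows that $|\Phi|=\ee^{-4}$ at no more than $CtR$ points of $[0,4R]$.

Let $E=\{x\in[R/2,3R]:|\Phi(x)|>\ee^{-4}\}$. By continuity, a point of $E$ is either exceptional in (i) or within $\rho$ of one of these points. Hence $|E|\le Ct^{-\epsilon}R$.

\smallskip
\noindent\textbf{Step 3. The delay gives a contradiction.}
Let $y=L^3$. The points within distance $\sqrt{ty}\,|I_j|$ of some $I_j$ form a set of measure at most $3\sqrt{ty}\sum_j|I_j|$. Outside this set,
\[
\Po_{x+iy}[\Theta]\le\sum_j\frac{ty|I_j|^2}{\dist(x,I_j)^2},
\]
and the integral of the right side there is at most $2\sqrt{ty}\sum_j|I_j|$. By \eqref{major}, the set where $\Po_{x+iy}[\Theta]>1$ has measure $o(R)$. Also $\int L^2\Po_{x+iy}[\mathbf 1_E]\,dx=L^2|E|=o(R)$. We can therefore choose $z=x+iy$ with $x\in[R,2R]$ such that
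\[
\Po_z[\Theta]\le1,\qquad L^2\Po_z[\mathbf 1_E]=o(1).
\]

On $[R/2,3R]$ we have $\log|\Phi|\le-4+\Theta+CL^2\mathbf 1_E$. Outside this interval, $\log|\Phi|$ exceeds $-4+\Theta$ by at most $CL^2+C\log(2+|\cdot|)$. This excess contributes $O(L^2y/R)=o(1)$ to the Poisson integral. Since $\Phi$ is bounded in the upper half-plane, (F1) gives
\[
\log|\Phi(z)|\le-3+o(1).
\]
The function $\ee^{-i\tau z}(1-\Phi(z))$ is also bounded there, because $K$ is supported in $[\tau,t]$. So (F1) and \eqref{major} give
\[
\log|1-\Phi(z)|\le-\tau L^3+CL^2 .
\]
These two inequalities are incompatible for large $t$.
\end{proof}

The second lemma says that the frequencies of a typical box leave few holes.

\begin{lemma}\label{le:count}
In model (B), every $x\ge1$ lies within $Cx^{-1/2}$ of some $\lambda_n$. For almost every $(\ell_1,\dots,\ell_d)$ there is $c>0$ such that, for all $\iota>0$, $R\ge1$ and $0<\rho\le1$,
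\[
\bigl|\{x\in[R,2R]:\#\{n:|\lambda_n-x|\le\rho\}<c\rho R^{d-1}\}\bigr|\le C_\iota R^{2-d+\iota}/\rho .
\]
\end{lemma}

We now prove the theorem.

\smallskip
\noindent\textbf{Step 1. Hidden initial states.}
Let $X$ be the space of initial states $\xi=(w_0,w_1)\in H_s\times H_{s-1}$ that involve only modes with $\lambda_n\ge1$. Give it the equivalent norm
\[
\|\xi\|^2=\sum_n\bigl(\lambda_n^{2s}\langle w_0,\phi_n\rangle^2+\lambda_n^{2s-2}\langle w_1,\phi_n\rangle^2\bigr).
\]
The equivalence constants are absorbed by $t^{-\epsilon}$. Let $y^\xi(t)=\langle b,w(t)\rangle$ for the free motion from $\xi$, and put
\[
\mathcal E(t)=\sup\{y^\xi(t):\|\xi\|\le1,\ y^\xi=0\text{ on }[0,t-\tau]\}.
\]
Suppose that $y^\xi=0$ on $[0,t-\tau]$, and let $\xi'$ be any initial state. By induction over intervals of length $\tau$, the states $\xi'\pm\xi$ produce the same measurement on $[\tau,t]$ and the same control on $[0,t]$. Their errors at time $t+\tau$ differ by $2y^\xi(t)$. So
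\begin{equation}\label{two}
|e(t+\tau)|\ge|y^\xi(t)|\quad\text{for one of the two signs.}
\end{equation}

It suffices to prove that $\mathcal E(t)\ge t^{-\gamma\beta-o(1)}$. The first claim in (a) is then \eqref{two} with $\xi'=0$. For the second claim, choose times with $t_{j+1}>t_j+\tau$ and $t_j^{1/j}\ge2^j$, and states $\xi_j$ admissible for $\mathcal E(t_j)$ with $y^{\xi_j}(t_j)\ge t_j^{-\gamma\beta-1/j}$. Choose the signs in $\sum_j\pm2^{-j}\xi_j$ one after another by \eqref{two}. Later terms do not affect $e(t_j+\tau)$. Hence $|e(t_j+\tau)|\ge t_j^{-\gamma\beta-2/j}$ for all $j$. The same reduction applies to (b).

By the projection theorem, $\mathcal E(t)$ is the distance from the functional $\xi\mapsto y^\xi(t)$ to the span of the functionals $\xi\mapsto y^\xi(t')$, $0\le t'\le t-\tau$. Computing the norm mode by mode gives
\begin{equation}\label{dual}
\mathcal E(t)=\inf_K\|1-\widehat K\|_*,\qquad\|\Phi\|_*^2:=\sum_{\lambda_n\ge1}\lambda_n^{-2s}b_n^2\,|\Phi(\lambda_n)|^2 .
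\end{equation}
The infimum is over real measures $K$ with finite support in $[\tau,t]$. For these, $|\Phi|$ is even on $\R$.

\smallskip
\noindent\textbf{Step 2. The sensor coefficients.}
In model (B) the eigenfunctions are products of cosines. So $|b_n|$ is comparable to the modulus of the radial Fourier transform of $b$ on $\R^d$ at $\lambda_n$. This transform is a constant times
\[
\lambda^{-\kappa-(d-1)/2}J_{\kappa+(d-1)/2}(r_0\lambda).
\]
Its positive zeros form a uniformly separated set $\mathcal Z$. The standard asymptotics of the Bessel function and its derivative give, for large $\lambda_n$,
\begin{equation}\label{bessel}
c\,\lambda_n^{-\kappa-d/2}\dist(\lambda_n,\mathcal Z)\le|b_n|\le C\lambda_n^{-\kappa-d/2}.
\end{equation}
The upper bound, with $\#\{n:\lambda_n\le\Lambda\}\le C\Lambda^d$, verifies Assumption~\ref{as:main}.

\smallskip
\noindent\textbf{Step 3. Proof of (a).}
Take a box for which Lemma~\ref{le:count} holds. Fix $0<\epsilon<1/4$, and put $\rho=t^{-1-\epsilon}$ and $R=t^{\gamma+4\epsilon}$. Suppose that, for a large $t$, some $\Phi=1-\widehat K$ in \eqref{dual} satisfies
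\begin{equation}\label{small}
\|\Phi\|_*\le t^{-2\epsilon}R^{-\beta}.
\end{equation}
We verify (i) and (ii) of Lemma~\ref{le:nofilter}.

Call $x$ \emph{rich} if $\#\{n:|\lambda_n-x|\le\rho/4\}\ge c\rho x^{d-1}$, with a small fixed $c>0$. Sum Lemma~\ref{le:count} over dyadic intervals, with $\iota=\epsilon/4$. Since $\theta(2-d)+1=\theta$,
\begin{equation}\label{poor}
|\{x\in[t^\theta/2,2t^3]:x\text{ is not rich}\}|\le Ct^{\theta+2\epsilon}.
\end{equation}

For (i), discard the points of $[R/2,3R]$ that are not rich or lie within $t^{-\epsilon}$ of $\mathcal Z$. They have measure at most $Ct^{-\epsilon}R$. At each remaining point, \eqref{bessel} gives
\[
\sum_{|\lambda_n-x|\le\rho}\lambda_n^{-2s}b_n^2\ge c\rho\,t^{-2\epsilon}R^{-2\beta-1}.
\]
On the other hand,
\[
\int_{R/2}^{3R}\sum_{|\lambda_n-x|\le\rho}\lambda_n^{-2s}b_n^2|\Phi(\lambda_n)|^2\,dx\le2\rho\|\Phi\|_*^2 .
\]
By \eqref{small}, the remaining points at which all these $|\Phi(\lambda_n)|$ exceed $\ee^{-5}$ have measure at most $Ct^{-2\epsilon}R$. This proves (i).

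For (ii), let $x\ge t^\theta$. By \eqref{poor} and the first part of Lemma~\ref{le:count}, outside a set of measure $Ct^{\theta+2\epsilon}$ both points $x\pm3\rho/4$ lie within $\rho/4$ of a frequency. These two frequencies are between $\rho$ and $2\rho$ apart. So one of them, say $\lambda_n$, is at distance at least $\rho/2$ from $\mathcal Z$. By \eqref{bessel} and \eqref{small},
\[
|\Phi(\lambda_n)|\le C\rho^{-1}\lambda_n^{\beta+d/2}\le\lambda_n^a
\]
for a fixed integer $a\ge3$, because $\lambda_n\ge t^\theta/2$. As $|\Phi|$ is even, (ii) holds with $|B|\le Ct^{\theta+2\epsilon}\le t^{-1/2-\epsilon}R$.

This contradicts Lemma~\ref{le:nofilter}. Hence $\mathcal E(t)\ge t^{-\gamma\beta-(4\beta+2)\epsilon}$ for all large $t$. Since $\epsilon$ is arbitrary, (a) follows.

\smallskip
\noindent\textbf{Step 4. Proof of (b).}
Take $\epsilon=1/8$, $B=[-t^{2/\iota},t^{2/\iota}]$ and $R=t^{1+2/\iota}$. Suppose that $\|\Phi\|_*\le R^{-a-s-1}$. Then $|\Phi(\lambda_n)|\le\lambda_n^{a+s}R^{-a-s-1}$ at the frequencies in the hypothesis. Every $x\notin B$ is within $t^{-2}\le\rho$ of one of them or of its negative. So (i) and (ii) hold with a larger integer in place of $a$, which is impossible for large $t$. Thus $\mathcal E(t)\ge R^{-a-s-1}$.

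Finally, consider any box and a large $x$. One of the points $x\pm x^{-1/3}/2$ is at distance at least $x^{-1/3}/2$ from $\mathcal Z$. By Lemma~\ref{le:count} there is a frequency within $Cx^{-1/2}$ of that point. By \eqref{bessel}, the hypothesis of (b) holds with $\iota=1/3$. \qed

\subsection{Proof of Theorem \ref{th:noise}}
(a) We follow the proof of Theorem~\ref{th:upper}. By \eqref{obs}, now $|g_k|\le Ck^{-\alpha}$ on $[k/2,k-\tau]$. Use Lemma~\ref{le:filter}(b), so that $R\asymp k^{\theta-\epsilon}$. Estimate \eqref{pred} is unchanged. Since $|\widehat K|\le C$ on $\R$, the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|\eta_R*K\|_{L^1}\le C\sqrt k\,\|\eta_R\|_{L^2}\le C\sqrt{kR}\le Ck .
\]
The two terms that vanished in Step 3 of that proof are now $O(k^{1-\alpha})=O(R^{-\beta})$. Hence \eqref{gk} holds, and the error bound follows as before. If $\beta>d+1$, then $(\theta-\epsilon)(\beta-2)>1$ for small $\epsilon$, and Step 4 of that proof bounds the energy.

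(b) Define $\mathcal E_\delta(t)$ like $\mathcal E(t)$, with the constraint $|y^\xi|\le\delta(t)$ on $[0,t-\tau]$. For such $\xi$, the noise $\nu=\mp y^\xi(\cdot-\tau)$ on $[\tau,t]$ is admissible and makes $\pm\xi$ indistinguishable. So \eqref{two} still holds with $\xi'=0$.

Embed $X$ by $\xi\mapsto(\xi,y^\xi/\delta(t))$ in $X\times C[0,t-\tau]$ with the maximum norm. The Hahn--Banach theorem gives a real finite measure $K$ on $[\tau,t]$ with
\[
\mathcal E_\delta(t)=\|1-\widehat K\|_*+\delta(t)\|K\|_{\rm TV}.
\]
Put $R=t^{\theta+4\epsilon}$, and suppose that $\mathcal E_\delta(t)\le t^{-2\epsilon}R^{-\beta}$. Then \eqref{small} holds. The proof of (i) above applies, because the bound in \eqref{poor} is at most $Ct^{-2\epsilon}R$. Also $|\Phi|\le1+(1+t)^\alpha$ on $\R$, which is (iii). Lemma~\ref{le:nofilter} gives a contradiction for large $t$. Since $\epsilon$ is arbitrary, (b) follows. \qed

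\section{Examples}

\noindent\textbf{Typical boxes.} Take model (B) with finite-energy data, so that $s=1$. For almost every box, the optimal decay exponents are as follows.

\begin{center}
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{$d=2$} & \multicolumn{2}{c}{$d=3$}\\
Sensor profile & exact & noisy & exact & noisy\\ \hline
indicator of the patch ($\beta=3/2$) & $9/4$ & $3/2$ & $3/2$ & $3/4$\\
$(r_0^2-|x|^2)_+^3$ ($\beta=9/2$) & $27/4$ & $9/2$ & $9/2$ & $9/4$
\end{tabular}
\end{center}

\noindent The noisy columns assume $\alpha\ge\beta+1$. In the second row the energy is bounded for every nonresonant exosystem. In the first row our theorems make no claim about the energy.

\smallskip
\noindent\textbf{Cubes.} The squared frequencies of the unit cube lie in $\pi^2\mathbb Z$. Assumption~\ref{as:main} counts distinct frequencies, so it holds with $d$ replaced by $2$ in every dimension. Theorem~\ref{th:upper} then gives the exponent $3\beta/2$. In dimensions three and higher, ``almost every'' in Theorem~\ref{th:lower}(a) therefore cannot be replaced by ``every''.

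\smallskip
\noindent\textbf{A non-collocated duct.} The error bounds use collocation only through Lemma~\ref{le:ff}. Consider the string of \cite{WHHZ} with a bounded Lipschitz cross-section $\Omega'\subset\R^{d-1}$. This is the wave equation on $(0,1)\times\Omega'$ with Neumann walls, with $w_x=-qw$ at $x=0$ and $w=u(t)$ at $x=1$. Let the sensor average $w$ over a part of the face $x=0$, so that $\kappa=-1/2$. The response to $u$ is a plane wave. By d'Alembert's formula, the control
\[
u(t)=\frac{y_u(t+1)+y_u(t-1)}2-\frac q2\int_{t-1}^{t+1}y_u(t')\,dt'
\]
produces any smooth output $y_u$ that vanishes for $t\le1$. Delay the cutoffs in \eqref{ctrl} by one unit, and increase $h$ by one. The error bound in Theorem~\ref{th:upper}(b) then follows by the same proof.

\section{Conclusions}
For a known wave equation with one collocated actuator and one exact delayed measurement, regulation takes finite time on every finite network. On every bounded Lipschitz domain of dimension $d\ge2$, the error can be made to decay with exponent $\beta(d+1)/(2d-2)$. Almost every box with a radial corner sensor shows that this exponent is sharp. Under a local Weyl bound, noise of size $t^{-\alpha}$ with $\alpha\ge\beta+1$ lowers it to $\beta/(d-1)$. An unknown harmonic exosystem of any finite dimension affects neither exponent.

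The regulator establishes which rates can be attained. It solves an infinite-dimensional feasibility problem at each update, and we claim neither numerical efficiency n
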